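# A SHORT PROOF OF NASELLI'S TWO-FUNCTION MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Naselli's inequality $\inf_x\sup_\lambda f\le\sup_\lambda\inf_x g$, where $x$ ranges over a topological space and $\lambda$ over a real interval. Here $f\le g$; $f$ is lower semicontinuous and inf-compact in $x$ and quasi-concave in $\lambda$; and $g$ is jointly lower semicontinuous, continuous in $\lambda$, and has a unique minimum point in $x$. Only the definitions and elementary facts on compactness and connectedness are used. With the KKM lemma added, the argument extends to convex parameter sets in topological vector spaces, answering a question of Naselli.

*AMS 2010 Subject Classification:* 90C47; 49K35

*Keywords:* minimax inequality, inf-compactness, unique minimum point, KKM lemma

## 1. Introduction and statement of the results

For a real function $\varphi$ on a product $X\times Y$ of non-empty sets, write

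$$\varphi_*=\sup_{y\in Y}\inf_{x\in X}\varphi(x,y),\qquad \varphi^*=\inf_{x\in X}\sup_{y\in Y}\varphi(x,y).$$

A minimax theorem gives conditions for $\varphi^*=\varphi_*$. A two-function minimax theorem shares such conditions between two functions $f\le g$ and concludes that

$$f^*\le g_*. \tag{1}$$

The classical examples are Sion's theorem [10] and its two-function form, due to Simons [9]. Both require convexity in each variable.

Ricceri [6] found that convexity in $x$ can be replaced by uniqueness of minimum points. Recall that a real function is *inf-compact* if its sublevel sets $\{\,\cdot\le t\}$ are compact, and *quasi-concave* if its superlevel sets $\{\,\cdot\ge t\}$ are convex. No separation axiom is assumed in this note.

**Theorem 1.1** ([6]; see also [7], Th. 1.A). *Let $X$ be a non-empty topological space and $I$ a non-empty real interval. Suppose that $\Psi:X\times I\to\mathbb R$ is continuous and quasi-concave in the second variable, and that each $\Psi(\cdot,\lambda)$ is lower semicontinuous, inf-compact and has exactly one global minimum point. Then $\Psi^*=\Psi_*$.*

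Our purpose is to give a simple proof of its two-function version, obtained by Naselli.

**Theorem 1.2** ([4], Th. 1.4). *Let $X$ be a non-empty topological space, $I$ a non-empty real interval, and $f,g:X\times I\to\mathbb R$. Suppose that:*

*H1) $f\le g$ on $X\times I$;*

*H2) $g$ is lower semicontinuous on $X\times I$;*

*H3) $g(x,\cdot)$ is continuous for each $x\in X$;*

*H4) $f(\cdot,\lambda)$ is lower semicontinuous and inf-compact for each $\lambda\in I$;*

*H5) $f(x,\cdot)$ is quasi-concave for each $x\in X$;*

*H6) $g(\cdot,\lambda)$ has exactly one global minimum point $x_\lambda$ for each $\lambda\in I$.*

*Then (1) holds.*

The only earlier proof we know, that of [4], has three stages. It first establishes the continuity of $\lambda\mapsto x_\lambda$, by confining the minimum points locally to a compact set and studying their cluster points. It then reduces to a compact interval by exhaustion. Finally, it applies an intersection theorem of Ricceri ([5], Th. 2.3) to the graph of $\lambda\mapsto x_\lambda$.

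Our proof needs neither the continuity of $\lambda\mapsto x_\lambda$, nor the reduction, nor the intersection theorem. We ask only whether $x_\lambda$ lies in a given sublevel set of $f(\cdot,\mu)$. That set is already compact, so a single comparison shows that lying outside it is an open condition on $\lambda$. The connectedness of $I$ then finishes the proof.

The ingredients are classical. The openness step is a variant of the argument behind Berge's maximum theorem [1]; see also [8], Prop. 1. Splitting an interval into a "left" and a "right" open set is a familiar device, and here it does the job that [5] does in [4]. The idea of following the points $x_\lambda$ is taken from [4].

Ricceri [7] extended Theorem 1.1 to convex parameter sets, and Remark 1.6 of [4] asks whether Theorem 1.2 can be extended likewise. Since our openness step does not use the order of $I$, it also leads to an affirmative answer.

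**Theorem 1.3.** *Let $X$ be a non-empty topological space and $I$ a non-empty convex subset of a real topological vector space. If $f,g:X\times I\to\mathbb R$ satisfy H1)–H6), then (1) holds.*

For Theorem 1.3 only, we use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma. We apply it to $(\lambda,\mu)\mapsto f(x_\lambda,\mu)$ as in the proof of Fan's minimax inequality [2].

**Theorem 1.4** ([3]). *Let $F_1,\dots,F_n$ be closed subsets of the simplex $\Delta=\{t\in[0,1]^n:\sum_i t_i=1\}$. Suppose that every $t\in\Delta$ belongs to some $F_i$ with $t_i>0$. Then $F_1\cap\dots\cap F_n\ne\emptyset$.*

**Remark 1.5.** It is natural that Theorem 1.3 should need such a tool, because it contains Brouwer's fixed point theorem. Let $X=I\subseteq\mathbb R^n$ be non-empty, compact and convex, let $h:X\to X$ be continuous, and take

$$f(x,\lambda)=|h(x)-x|-|h(x)-\lambda|,\qquad g(x,\lambda)=|x-\lambda|.$$

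Conditions H1)–H6) hold, $g_*=0$ and $f^*=\min_{x\in X}|h(x)-x|$. So (1) says that $h$ has a fixed point.

## 2. Proof of Theorem 1.2

By H6), $g_*>-\infty$, and we may assume that $g_*<+\infty$. For $\mu\in I$, put

$$K_\mu=\{x\in X: f(x,\mu)\le g_*\}.$$

These sets are closed and compact by H4), and it suffices to show that they have a common point. Since $f(x_\lambda,\lambda)\le g(x_\lambda,\lambda)\le g_*$, we have

$$x_\lambda\in K_\lambda\quad\text{for all }\lambda\in I. \tag{2}$$

*Step 1. Each set $U_\mu=\{\lambda\in I: x_\lambda\notin K_\mu\}$ is open in $I$.*

Fix $\lambda\in U_\mu$. The function

$$(x,\nu)\mapsto g(x,\nu)-g(x_\lambda,\nu)$$

is lower semicontinuous on $X\times I$ by H2) and H3), and positive on $K_\mu\times\{\lambda\}$ by H6). As $K_\mu$ is compact, it is positive on $K_\mu\times V$ for some neighbourhood $V$ of $\lambda$ (the tube lemma). Thus, for $\nu\in V$, no point of $K_\mu$ minimizes $g(\cdot,\nu)$ on $X$. Hence $V\subseteq U_\mu$.

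*Step 2. The sets $K_\mu$ have a common point.*

By Step 1, the sets

$$L=\bigcup_{\mu\in I}\{\lambda\in U_\mu:\mu<\lambda\},\qquad R=\bigcup_{\mu\in I}\{\lambda\in U_\mu:\mu>\lambda\}$$

are open in $I$. They are disjoint: if $f(x_\lambda,\cdot)$ exceeded $g_*$ at a point on each side of $\lambda$, then by H5) it would exceed $g_*$ at $\lambda$, contrary to (2).

If some $\lambda\in I$ lies in neither set, then $x_\lambda$ belongs to every $K_\mu$, and we are done. Otherwise, since $I$ is connected, $L$ or $R$ is empty. By (2), any finitely many sets $K_{\mu_1},\dots,K_{\mu_n}$ then all contain $x_\lambda$, where $\lambda=\max_i\mu_i$ if $L=\emptyset$, and $\lambda=\min_i\mu_i$ if $R=\emptyset$. So the closed compact sets $K_\mu$ have the finite intersection property, and therefore a common point. ∎

## 3. Proof of Theorem 1.3

The part of Section 2 that precedes Step 2 is valid for any non-empty topological space $I$. We keep its notation. It remains to show that any finitely many sets $K_{\mu_1},\dots,K_{\mu_n}$ intersect.

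The map $p:\Delta\to I$ given by $p(t)=\sum_i t_i\mu_i$ is continuous. By Step 1, the sets

$$F_i=\{t\in\Delta: x_{p(t)}\in K_{\mu_i}\}=\Delta\setminus p^{-1}(U_{\mu_i})$$

are closed. For each $t\in\Delta$, H5) and (2) give

$$\min_{i:\,t_i>0}f(x_{p(t)},\mu_i)\le f(x_{p(t)},p(t))\le g_*,$$

so $t$ belongs to some $F_i$ with $t_i>0$. Theorem 1.4 provides a point $t\in F_1\cap\dots\cap F_n$, and then $x_{p(t)}\in K_{\mu_1}\cap\dots\cap K_{\mu_n}$. ∎

## REFERENCES

[1] C. Berge, *Espaces topologiques, fonctions multivoques*, Dunod, Paris, 1959.

[2] K. Fan, *A minimax inequality and applications*, in *Inequalities III*, Academic Press, New York (1972), 103–113.

[3] B. Knaster, C. Kuratowski, S. Mazurkiewicz, *Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe*, Fund. Math. 14 (1929), 132–137.

[4] O. Naselli, *A two-function extension of a minimax theorem*, Le Matematiche 79 (2024), no. 2, 441–447.

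[5] B. Ricceri, *Some topological mini-max theorems via an alternative principle for multifunctions*, Arch. Math. (Basel) 60 (1993), 367–377.

[6] B. Ricceri, *Multiplicity of global minima for parametrized functions*, Rend. Lincei Mat. Appl. 21 (2010), 47–57.

[7] B. Ricceri, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl. 2 (2017), 99–152.

[8] B. Ricceri, *Minimax theorems in a fully non-convex setting*, J. Nonlinear Var. Anal. 3 (2019), 45–52.

[9] S. Simons, *Two-function minimax theorems and variational inequalities for functions on compact and noncompact sets, with some comments on fixed point theorems*, Proc. Sympos. Pure Math. 45 (1986), 377–391.

[10] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958), 171–176.
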